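# TWO-SIDED ERROR BOUNDS FOR POSITIVE SEMIDEFINITE CO-ARRAY EXTRAPOLATION WITHOUT SOURCE SEPARATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies how errors on the $M$ contiguous lags of a co-array propagate to its missing lags under positive semidefinite (PSD) Toeplitz completion. Qiao and Pal gave an upper bound for $M>256$ and sources more than $4/M$ apart. We remove both conditions and prove lower bounds for each individual scene. We consider the largest error at lag $n\ge M$ over all PSD completions whose contiguous part is accurate to $\epsilon$ in spectral norm. For any $D<M$ uncorrelated sources in white noise, this error equals, up to factors depending only on $D$, the sum of $\epsilon$, the noise power, and the peak of a diagonally loaded Capon spectrum on the circle of radius $1-1/n$. For an arbitrary covariance, we determine it within a factor $3(n-M+1)$, and we determine the worst-case error of the exponentially windowed spectrum within a factor 5. For separation at least $(1+\eta)/M$, we find its order with constants depending only on $\eta>0$. The threshold $1/M$ for this last result cannot be lowered.

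***Index Terms*—** Co-array, Toeplitz completion, Capon spectrum, super-resolution, DOA estimation.

## 1. INTRODUCTION

Sparse arrays can estimate more directions of arrival (DOAs) than they have sensors, because their correlations sample a long difference co-array. When the co-array has holes, the missing correlations are often filled in by Toeplitz completion [2, 3]. Qiao and Pal [1] showed that the PSD constraint alone makes this step stable for well-separated sources. Their bound does not cover close sources or short co-arrays, and it has no converse.

In this paper, we characterize the worst-case error scene by scene. Theorem 1 bounds it from both sides for any $D<M$ sources, with arbitrary directions, powers and error level. The two sides differ by a factor depending only on $D$. Theorem 2 gives two-sided bounds whose gap does not depend on $D$. Theorem 3 specializes Theorem 1 to separated sources, lowers the threshold of [1] from $4/M$ to $1/M$, and gives the sharp rate.

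**Related Work.** The analysis in [1] relies on super-resolution certificates [4]. Morgenshtern and Candès [5] and Morgenshtern [6] allow clusters of positive sources, provided the support splits into $r$ well-separated sets. They obtain $\ell_1$ bounds of order $\mathrm{SRF}^{2r}$, where SRF is the super-resolution factor. These bounds use different norms from ours and describe a class of supports rather than a given scene. Minimax rates for clusters [7] and extrapolation bounds for sparse Fourier sums [8] concern sparse estimates, whereas a PSD completion may have full rank.

The closest work to Theorem 2(b) is that of Karlsson and Georgiou [9]. They compute the diameter of the set of Poisson-smoothed spectra consistent with *error-free* covariances, and that case of our result is classical. For noisy moments, bounds can be computed numerically by convex programming; see [10] and its references.

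We borrow several tools: the theory of orthogonal polynomials on the circle [11], moment comparison through squared polynomials as in [12], and the use of positivity and a trace to control a nuclear norm as in [13]. Our contribution is the two-sided characterization for inexact data and for individual lags.

## 2. CO-ARRAY SIGNAL MODEL AND PSD EXTRAPOLATION

Let $D$ uncorrelated sources have distinct normalized DOAs $\theta_i$ and powers $p_i>0$, and let the noise be white with power $\sigma^2\ge0$. Put $z_i=e^{j2\pi\theta_i}$, and let $\lambda$ be normalized arc length on the unit circle $\mathbb T$. The correlation at lag $n$ is

$$r_n=\int\zeta^n\,d\mu(\zeta),\qquad \mu=\sum_{i=1}^Dp_i\delta_{z_i}+\sigma^2\lambda .$$

The contiguous part of the co-array is $\mathbb U^+=\{0,\dots,M-1\}$, with $M\ge2$. We write $\Delta$ for the minimum wraparound distance between DOAs, and set $\Delta=1$ if $D=1$.

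### 2.1. Admissible Estimates

Let $\mathbf a(z)=(1,z,\dots,z^{M-1})^T$. For a real measure $h$, put $\mathcal T(h)=\int\mathbf a\mathbf a^Hdh$. For a vector $\mathbf v$, $\mathcal T(\mathbf v)$ is the Hermitian Toeplitz matrix with first column $\mathbf v$.

By the Carathéodory–Toeplitz theorem, PSD Toeplitz matrices are exactly the moment matrices of positive measures. Any PSD extrapolation therefore has the form $r_n^\#=\int\zeta^nd\nu$ with $\nu\ge0$. Its error is $e_n=r_n^\#-r_n$.

**Definition 1.** *Fix $\epsilon>0$. An estimate $\nu\ge0$ is admissible if $\|\mathcal T(\nu-\mu)\|\le\epsilon$ in spectral norm. The worst-case error $E_n$ is the supremum of $|e_n|$ over admissible estimates.*

As in [1, Theorem 1], only positivity and accuracy on $\mathbb U^+$ are imposed. An algorithm that uses further information may do better than $E_n$.

### 2.2. The Loaded Capon Spectrum

Put $s=\sigma^2+\epsilon$ and $\mathbf R=\mathcal T(\mu)+\epsilon\mathbf I$. We evaluate Capon's spectrum [14] inside the unit disc:

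$$S(z)=\frac1{\mathbf a(z)^H\mathbf R^{-1}\mathbf a(z)},\qquad \Lambda_n=\max_{|z|=1-1/n}S(z).$$

Let $\mathcal P$ be the polynomials of degree less than $M$. For $y=\mathbf y^H\mathbf a\in\mathcal P$, write

$$\|y\|^2=\int|y|^2d\lambda,\qquad Q(y)=\mathbf y^H\mathbf R\mathbf y=\int|y|^2d\mu+\epsilon\|y\|^2 .$$

Then

$$S(z)=\min\{Q(y):y\in\mathcal P,\ y(z)=1\}.\tag{1}$$

By the Fejér–Riesz theorem, every trigonometric polynomial $q\ge0$ of degree less than $M$ equals $|y|^2$ for some $y\in\mathcal P$. Hence, for admissible $\nu$ and $h=\nu-\mu$,

$$\Big|\int q\,dh\Big|\le\epsilon\int q\,d\lambda,\qquad \int|y|^2d\nu\le Q(y).\tag{2}$$

Below, $c,C$ denote positive absolute constants, and $c_D,C_D$ depend only on $D$. Their values may change between lines.

## 3. A TWO-SIDED ANALYSIS OF EXTRAPOLATION ERROR

**Theorem 1.** *For every $n\ge M$, every admissible estimate satisfies*

$$|e_n|\le4(e_0+\sigma^2)+8\sum_{i=1}^D\min\{p_i,\,18\Lambda_n\}.\tag{3}$$

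*If $D<M$, then*

$$c_D\,(s+\Lambda_n)\le E_n\le4s+144D\Lambda_n.\tag{4}$$

The best constant relating the two errors can then be read from the directions alone.

**Corollary 1.** *If $\sigma=0$ and $D<M\le n$, then, up to factors depending only on $D$,*

$$\sup_{\epsilon>0}\frac{E_n}{\epsilon}\asymp1+\frac1M\max_{|z|=1-1/n}\ \prod_{i=1}^D\max\Big\{1,\frac1{M^2|z-z_i|^2}\Big\}.\tag{5}$$

*In particular, $E_n\le C_D\big(1+M^{-1}(n/M)^{2D}\big)\epsilon$, however close the sources are.*

Our constant $c_D$ decreases rapidly with $D$, so we also give bounds suited to many sources. Define the normalized Levinson polynomial $A$ and the coefficients $\gamma_l$ by

$$A(z)=\sqrt{S(0)}\;\mathbf a(0)^H\mathbf R^{-1}\mathbf a(z),\qquad A(z)^{-2}=\sum_{l\ge0}\gamma_lz^l .$$

For $z=\rho e^{j\phi}$ with $\rho<1$, let

$$H(z)=\sum_{n\in\mathbb Z}\rho^{|n|}e_ne^{-jn\phi},\qquad W(z)=\frac{2\rho^MS(z)}{1-\rho^2}.$$

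Thus $H$ is the error of the exponentially windowed spectrum.

**Theorem 2.** *Let $\mu$ be any finite positive measure on $\mathbb T$.*

*(a) For $n\ge M$ and $k=n-M$,*

$$\max_{l\le k}|\gamma_l|\le E_n\le3\max_{\zeta\in\mathbb T}\Big|\sum_{l=0}^k\gamma_l\zeta^l\Big|\le3(k+1)\max_{l\le k}|\gamma_l| .$$

*(b) For every $|z|<1$, with the supremum taken over admissible estimates,*

$$\max\{\epsilon,W(z)\}\le\sup|H(z)|\le\epsilon+4W(z).$$

**Theorem 3.** *Suppose $g=M-1/\Delta>0$ and $n\ge M$. Every admissible estimate satisfies*

$$|e_n|\le4(e_0+\sigma^2)+C\sum_{i=1}^D\min\Big\{p_i,\frac{sn^2}{g^3}\Big\}.\tag{6}$$

*If $\Delta\ge(1+\eta)/M$ with $\eta>0$, then, up to factors depending only on $\eta$,*

$$E_n\asymp s+\sum_{i=1}^D\min\Big\{p_i,\frac{sn^2}{M^3}\Big\}.\tag{7}$$

*There is a scene with $\Delta=1/M$ and $\sigma=0$ for which $E_M$ does not tend to zero with $\epsilon$.*

**Remark 1.** The bound in [1, Theorem 1] has the form

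$$|e_n|\le C(n/M)^2\big(C'D\xi/M+e_0\big),\qquad \xi=\max_{\zeta\in\mathbb T}\Big|\sum_{l=0}^{M-1}e_l\bar\zeta^l\Big|,$$

for $M>256$ and $\Delta>4/M$. The two triangular parts and the diagonal of $\mathcal T(\nu-\mu)$ each have norm at most $\xi$, so $\|\mathcal T(\nu-\mu)\|\le3\xi$. For $\sigma=0$, (6) therefore gives

$$|e_n|\le4e_0+CD\xi n^2/g^3$$

for every $M\ge2$ and $\Delta>1/M$. The term $e_0$ is no longer amplified by $n^2/M^2$.

All the estimates used in our lower bounds have error $(\epsilon,0,\dots,0)$ on $\mathbb U^+$, so they have $\xi=\epsilon$. Hence (4) and (7) remain two-sided, with changed constants, when accuracy is measured by $\xi$.

**Remark 2.** The term $\sigma^2$ is unavoidable. Replace the white part of $\mu$ by mass $\sigma^2$ spread equally over the $M$th roots of unity. No lag in $\mathbb U^+$ changes, yet $e_M=\sigma^2$. The bound of [1] must therefore be read with the noise floor removed. Section 3.4 does this from data.

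### 3.1. Proof of Theorem 2

We use three classical facts [11, Sections 1.7 and 2.2].

- $A$ has no zeros in the closed unit disc, and $Q(A)=1$.
- The measure $|A|^{-2}\lambda$ has moment matrix $\mathbf R$.
- The function $B(z)=z^M\overline{A(1/\bar z)}/A(z)$ is a finite Blaschke product, and the Christoffel–Darboux formula reads

$$(1-|z|^2)/S(z)=|A(z)|^2\big(1-|B(z)|^2\big).\tag{8}$$

*Lower bounds.* For $f(z)=\tau z^l$ with $|\tau|<1$ and $l\ge0$, let $\nu_f$ have the positive density

$$\frac1{|A|^2}\operatorname{Re}\frac{1+Bf}{1-Bf}=\frac1{|A|^2}+2\operatorname{Re}(\zeta^MG_f),\qquad G_f=\frac f{A^2(1-Bf)}.$$

The identity holds because $B/|A|^2=\zeta^M/A^2$ on $\mathbb T$. Since $G_f$ is analytic on the closed disc, $\mathcal T(\nu_f)=\mathbf R$. Thus $\nu_f$ is admissible.

For this estimate, $\bar e_n$ is a constant independent of $f$ plus the coefficient of $z^k$ in $G_f$. For $l\le k$, this is an analytic function of $\tau$, bounded by $E_n$, with derivative $\gamma_{k-l}$ at zero. Cauchy's estimate gives $|\gamma_{k-l}|\le E_n$.

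For (b), take $l=0$. Then $H(z)$ is a constant plus $2\operatorname{Re}(z^MG_f(z))$. As $\tau$ varies, $\tau/(1-B(z)\tau)$ fills a disc of radius $1/(1-|B(z)|^2)$. By (8), $H(z)$ fills an interval of length $2W(z)$, so $\sup|H(z)|\ge W(z)$. The estimate $\nu=\mu+\epsilon\lambda$ gives $H(z)=\epsilon$.

*Upper bound in (a).* Let $\psi(z)=\sum_{l\le k}\gamma_lz^l$ and $\kappa=\max_{\mathbb T}|\psi|$. By (1), $\kappa\ge\gamma_0=S(0)\ge\epsilon$.

The polynomial $1-A^2\psi$ contains only the powers $k+1,\dots,k+2M-2$. Hence $u=\zeta^{-n}(1-A^2\psi)$ is a trigonometric polynomial of degree less than $M$. It satisfies $|u|\le q$, where $q=1+\kappa|A|^2$.

For $|\tau|=1$, apply (2) to the nonnegative polynomials $(q\pm\operatorname{Re}(\tau u))/2$ and subtract. Choosing $\tau$ suitably gives

$$\Big|\int u\,dh\Big|\le\epsilon+\kappa\epsilon\|A\|^2 .$$

By (2) again,

$$\Big|\int\zeta^{-n}A^2\psi\,dh\Big|\le\kappa\int|A|^2d(\nu+\mu)\le\kappa+\kappa\int|A|^2d\mu .$$

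Adding the two bounds and using $Q(A)=1$ gives $|e_n|\le\epsilon+2\kappa\le3\kappa$.

*Upper bound in (b).* We have $H(z)=\int P_z\,dh$, where $P_z\ge0$ is the Poisson kernel. The part of $P_z$ with frequencies of modulus at least $M$ is $2\operatorname{Re}[z^M\zeta^{1-M}/(\zeta-z)]$.

Let $y$ attain (1). The function

$$\frac{z^M\zeta^{1-M}}{\zeta-z}\Big(1-y(\zeta)^2\,\frac{1-\bar z\zeta}{1-\rho^2}\Big)$$

is a trigonometric polynomial of degree less than $M$. Indeed, the bracket is a polynomial of degree at most $2M-1$ that vanishes at $\zeta=z$.

On $\mathbb T$ we have $|1-\bar z\zeta|=|\zeta-z|$. So there is a real trigonometric polynomial $u$ of degree less than $M$ with

$$|P_z-u|\le\beta|y|^2,\qquad\beta=2\rho^M/(1-\rho^2).$$

Then $q=u+\beta|y|^2$ satisfies $0\le P_z\le q\le P_z+2\beta|y|^2$. Writing $P_z=q-(q-P_z)$ and using (2),

$$|H(z)|\le\epsilon(1+2\beta\|y\|^2)+2\beta\int|y|^2d(\nu+\mu)\le\epsilon+4\beta Q(y).$$

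Finally, $\beta Q(y)=W(z)$. ∎

### 3.2. Proof of Theorem 1 and Corollary 1

#### 3.2.1. Upper Bound

Put $\rho=1-1/n$, so that $\rho^n\ge1/4$. Let $h^\circ=\nu-\sum_ip_i\delta_{z_i}$. Its moments $h_l^\circ$ equal $e_l$ for $l\ne0$, and $h_0^\circ=e_0+\sigma^2$.

Since $\mathbf R\succeq s\mathbf I$, we have $\Lambda_n\ge s(1-\rho^2)$. The Toeplitz operator $\mathbf Y=[\rho^{|l-l'|}h^\circ_{l-l'}]_{l,l'\ge0}$ on $\ell_2$ has symbol $H(\rho e^{j\phi})+\sigma^2$. Theorem 2(b) therefore gives

$$\|\mathbf Y\|\le s+\frac{8\Lambda_n}{1-\rho^2}\le\frac{9\Lambda_n}{1-\rho^2}.$$

Define unit vectors and a trace-class operator by

$$\mathbf v(\zeta)=\sqrt{1-\rho^2}\,(\rho^l\zeta^l)_{l\ge0},\qquad\mathbf X=\int\mathbf v\mathbf v^Hdh^\circ .$$

The entries of $\mathbf X$ are $(1-\rho^2)\rho^{2\min(l,l')}Y_{ll'}$. Let $\boldsymbol\Pi_t$ project onto the coordinates $l\ge t$, and let $\omega_t=(1-\rho^2)\rho^{2t-2}$. Then

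$$\mathbf X=(1-\rho^2)\Big(\mathbf Y-\sum_{t\ge1}\omega_t\boldsymbol\Pi_t\mathbf Y\boldsymbol\Pi_t\Big).$$

The weights $\omega_t$ sum to one, so $\|\mathbf X\|\le18\Lambda_n$.

Let $I=\{i:p_i>18\Lambda_n\}$, let $p'=\sum_{i\notin I}p_i$, and put

$$\mathbf X'=\mathbf X+\sum_{i\notin I}p_i\mathbf v(z_i)\mathbf v(z_i)^H .$$

This is a PSD operator minus $|I|$ rank-one terms, so it has at most $|I|$ negative eigenvalues. Each is at least $-18\Lambda_n$, because $\mathbf X'\succeq\mathbf X$. The trace of $\mathbf X'$ is $e_0+\sigma^2+p'$. The nuclear norms therefore satisfy

$$\|\mathbf X\|_*\le\|\mathbf X'\|_*+p'\le e_0+\sigma^2+2p'+36|I|\Lambda_n .$$

The $n$th subdiagonal of $\mathbf X$ sums to $\rho^ne_n$. This sum is the trace of $\mathbf X$ times a shift, so $\rho^n|e_n|\le\|\mathbf X\|_*$. This proves (3). Since $e_0\le\epsilon$, the upper bound in (4) follows.

#### 3.2.2. Lower Bound

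The first lemma shows that power which can be spread smoothly, within the constraints of the data, can be given any phase at lag $n$.

**Lemma 1.** *Let $F\ge0$ be a trigonometric polynomial of degree at most $n-M$. If $\int|y|^2F\,d\lambda\le Q(y)$ for all $y\in\mathcal P$, then $E_n\ge\int F\,d\lambda$.*

*Proof.* The Toeplitz matrix $\mathbf R-\mathcal T(F\lambda)$ is PSD, so it equals $\mathcal T(\nu')$ for some $\nu'\ge0$. For $|\tau|=1$, let $\lambda_\tau$ be the uniform probability measure on the roots of $\zeta^n=\tau$. It agrees with $\lambda$ on trigonometric polynomials of degree less than $n$.

Hence $\nu=\nu'+F\lambda_\tau$ has $\mathcal T(\nu)=\mathbf R$ and is admissible. Its $n$th moment is $\int\zeta^nd\nu'+\tau\int F\,d\lambda$. A suitable $\tau$ gives the claim. ∎

Taking $F=s$ shows that

$$E_n\ge s.\tag{9}$$

For $I\subseteq\{1,\dots,D\}$, put $\Phi_I(z)=\prod_{i\in I}\min\{1,M^2|z-z_i|^2\}$.

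**Lemma 2.** *Let $D<M$. There are probability weights $\pi_I$, independent of $z$, such that for $1-1/M\le|z|\le1$,*

$$c_DM\sum_I\pi_I\Phi_I(z)\le\frac s{S(z)}\le M\sum_I\pi_I\Phi_I(z).$$

*As $s\to0$ with the sources fixed, the weight of the full set tends to one.*

*Proof.* Let $\mathbf V_I$ have columns $\sqrt{p_i}\,\mathbf a(z_i)$, $i\in I$. Expansion in principal minors gives

$$\det\mathbf R=\sum_Is^{M-|I|}\det(\mathbf V_I^H\mathbf V_I).$$

Let $\pi_I$ be the term indexed by $I$, divided by $\det\mathbf R$. The full set has a positive Gram determinant and the lowest power of $s$, which proves the last assertion.

Apply the same expansion to $\det(\mathbf R+\mathbf a(z)\mathbf a(z)^H)=(1+1/S(z))\det\mathbf R$. This gives

$$s/S(z)=\sum_I\pi_IN_I(z),\tag{10}$$

where $N_I(z)$ is the squared distance from $\mathbf a(z)$ to the range of $\mathbf V_I$. Equivalently,

$$N_I(z)=\max\{|y(z)|^2:y\in\mathcal P,\ \|y\|=1,\ y(z_i)=0\text{ for }i\in I\}.$$

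It remains to compare $N_I$ with $M\Phi_I$.

Such a $y$ is bounded by $\sqrt M$ on the closed disc. The quotient $y(\zeta)/(\zeta-z_i)$ is an average of $y'$ along a segment in the disc. By Bernstein's inequality, this division multiplies the maximum modulus by at most $M$. Dividing out the zeros with $M|z-z_i|<1$ gives $N_I\le M\Phi_I$.

For the converse, let $L=\lfloor M/(D+1)\rfloor\ge M/(2D+2)$. Every complex $w$ satisfies

$$\max_{1\le l\le L}|1-w^l|\ge\tfrac12\min\{1,L|1-w|\}.$$

Indeed, if $|1-w^l|<1/2$ for all $l<L$, then $|\sum_{l=0}^{L-1}w^l|\ge L/2$, and $l=L$ works. Let $l_i$ be a maximizer for $w=z/z_i$, and put

$$y(\zeta)=\sum_{l=0}^{L-1}(\zeta|z|/z)^l\ \prod_{i\in I}\big(1-(\zeta/z_i)^{l_i}\big).$$

This polynomial has degree less than $(D+1)L\le M$, vanishes at the required points, and has $\|y\|^2\le4^DL$. Since $|z|^L\ge1/4$,

$$|y(z)|\ge\tfrac L4(4D+4)^{-D}\Phi_I(z)^{1/2}.$$

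Thus $N_I\ge c_DM\Phi_I$. ∎

Now let $z$ attain $\Lambda_n$, and note that $|z-z_i|\ge1/n$ for all $i$. If $n\le2M$, then $\Phi_I(z)\ge4^{-D}$. Lemma 2 gives $\Lambda_n\le C_Ds$, and (9) finishes the proof.

Suppose $n>2M$. For $\zeta=e^{j2\pi t}z/|z|$ with $|t|\le1/2$,

$$|\zeta-z_i|\le|z-z_i|+1/n+2\pi|t|\le(2+2\pi n|t|)\,|z-z_i| .$$

Applying Lemma 2 at $\zeta$ and at $z$ yields

$$1/S(\zeta)\le C_D(1+n|t|)^{2D}/\Lambda_n.\tag{11}$$

Put $m=\lfloor(n-M)/(D+1)\rfloor+1\ge n/(2D+2)$. Let $J_D(t)$ be the Jackson-type kernel $(\sin\pi mt/\sin\pi t)^{2D+2}$, normalized to have integral one on $[-1/2,1/2]$. Its degree is $(D+1)(m-1)\le n-M$.

The ratio of sines has modulus at most $\min\{m,1/(2|t|)\}$, and it is at least $2m/\pi$ for $|t|\le1/(2m)$. Hence $J_D(t)\le C_Dm(1+m|t|)^{-2D-2}$, and

$$\int_{-1/2}^{1/2}(1+n|t|)^{2D}J_D(t)\,dt\le C_D.\tag{12}$$

By (11) and (12), $\beta=\int J_D(t)/S(\zeta)\,dt\le C_D/\Lambda_n$. By (1), $|y(\zeta)|^2\le Q(y)/S(\zeta)$ for all $y\in\mathcal P$. So $F(\zeta)=J_D(t)/\beta$ satisfies Lemma 1, and $E_n\ge\Lambda_n/C_D$. With (9), this proves (4).

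For Corollary 1, we have $s=\epsilon$ and $\Phi_I\ge\Phi_{\{1,\dots,D\}}$. Lemma 2 and (4) then give the upper bound in (5). Letting $\epsilon\to0$ gives the lower bound. The last assertion follows from $|z-z_i|\ge1/n$. ∎

### 3.3. Proof of Theorem 3

Let $\mathbf V=[z_i^l]$ have rows $l=0,\dots,N-1$. The Montgomery–Vaughan inequality, in the form given in [15, eq. (31)], states that

$$(N-1/\Delta)\|\mathbf x\|^2\le\|\mathbf V\mathbf x\|^2\le(N+1/\Delta)\|\mathbf x\|^2.\tag{13}$$

Cohen's dilation trick, also described in [15], improves the left side. Apply (13) to the $mD$ frequencies $(\theta_i+t)/m$, $0\le t<m$, each with coefficient $x_i$, over the exponents $-m<l<Nm$. These frequencies are $\Delta/m$ apart, and only the exponents divisible by $m$ contribute. Thus

$$m^2\|\mathbf V\mathbf x\|^2\ge\big((N+1)m-1-m/\Delta\big)\,m\|\mathbf x\|^2 .$$

Letting $m\to\infty$ gives

$$\|\mathbf V\mathbf x\|^2\ge(N+1-1/\Delta)\|\mathbf x\|^2.\tag{14}$$

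*Upper bound.* Fix $|z|=1-1/n$, and let $t_i$ be the wraparound distance from $\theta_i$ to $\arg z/2\pi$. Then $|z_i-z|^2\ge n^{-2}+8t_i^2$. Since $\Delta>1/n$,

$$\sum_i|z_i-z|^{-2}\le2n^2\sum_{l\ge0}(1+8l^2)^{-1}\le3n^2 .$$

Let $L=\lceil g/2\rceil\le M-1$. For $N=M-L$, the constant in (14) is $g-L+1>g/2$. Minimum-norm interpolation therefore gives a polynomial $b$ of degree less than $M-L$ with

$$b(z_i)=1/(z_i-z),\qquad\|b\|^2\le6n^2/g .$$

Define

$$d(\zeta)=\frac1L\sum_{l=0}^{L-1}(\zeta/z)^l,\qquad y(\zeta)=d(\zeta)\big(1-(\zeta-z)b(\zeta)\big).$$

Then $y\in\mathcal P$, $y(z)=1$, and $y(z_i)=0$ for all $i$. Since $|z|^{-L}\le4$, we have $\|d\|\le4/\sqrt L$ and $|(\zeta-z)d(\zeta)|\le5/L$ on $\mathbb T$. Using $L\ge g/2$ and $g\le n$,

$$\|y\|\le4\sqrt{2/g}+10\sqrt6\,n/g^{3/2}\le31\,n/g^{3/2}.$$

By (1), $S(z)\le Q(y)=s\|y\|^2$. Hence $\Lambda_n\le10^3sn^2/g^3$, and (3) gives (6). If $\Delta\ge(1+\eta)/M$, then $g\ge M\eta/(1+\eta)$, which gives the upper bound in (7).

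*Lower bound.* We have $D\le1/\Delta<M$. If $n\le2M$, the sum in (7) is at most $4s$, so (9) suffices.

For $n>2M$, use the kernel $J_1$ of Section 3.2.2. By (12), $\int t^2J_1(t)\,dt\le C/n^2$. For a constant $\alpha>0$, put

$$F(e^{j2\pi\theta})=\sum_i\beta_iJ_1(\theta-\theta_i),\qquad\beta_i=\min\{p_i/2,\ \alpha sn^2/M^3\}.$$

For $y\in\mathcal P$, the polynomial $y_t(\zeta)=y(\zeta e^{j2\pi t})-y(\zeta)$ has norm at most $2\pi M|t|\,\|y\|$. The upper bound in (13), applied to the transpose, gives $\sum_i|y_t(z_i)|^2\le8\pi^2M^3t^2\|y\|^2$. Therefore

$$\int|y|^2F\,d\lambda\le2\sum_i\beta_i\Big(|y(z_i)|^2+\int|y_t(z_i)|^2J_1(t)\,dt\Big)\le\sum_ip_i|y(z_i)|^2+C\alpha s\|y\|^2 .$$

For a small absolute $\alpha$, this is at most $Q(y)$. Lemma 1 gives $E_n\ge\sum_i\beta_i$. Together with (9), this proves (7).

*Threshold.* Place $M$ sources of power $p$ at the $M$th roots of unity, with $\sigma=0$. The estimate $\nu=Mp\lambda$ is exact on $\mathbb U^+$ and has $|e_M|=Mp$. ∎

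### 3.4. Analysis of Specific Extrapolation Algorithms

Let $\tilde{\mathbf r}=\mathbf r+\mathbf w$ be the sample correlations on $\mathbb U^+$, and put $\delta=\|\mathcal T(\mathbf w)\|$. As in Pisarenko's method, subtract the smallest eigenvalue of $\mathcal T(\tilde{\mathbf r})$ from the zero lag. Call the result $\check{\mathbf r}$.

**Corollary 2.** *Let $D<M\le n$, with $\sigma^2$ unknown. Any PSD extrapolation with $\|\mathcal T(\mathbf r^\#_{\mathbb U^+}-\check{\mathbf r})\|\le\epsilon_0$ satisfies*

$$|r_n^\#-r_n|\le C_D\big(1+M^{-1}(n/M)^{2D}\big)(\epsilon_0+2\delta).$$

*If $g>0$, it also satisfies $|r_n^\#-r_n|\le C(1+Dn^2/g^3)(\epsilon_0+2\delta)$.*

*Proof.* Since $D<M$, the smallest eigenvalue of $\mathcal T(\mu)$ is $\sigma^2$. By Weyl's inequality, the subtracted value is within $\delta$ of it. The estimate is thus admissible for the noise-free scene with $\epsilon=\epsilon_0+2\delta$. That scene has the same nonzero lags as $\mu$. Apply Corollary 1 and (6). ∎

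#### 3.4.1. Maximum Entropy Method

Run the method of [2], as formulated in [1], on $\check{\mathbf r}+\epsilon_0\mathbf a(0)$ with $\epsilon_0>0$. This input has a positive definite Toeplitz matrix, so neither step alters it on $\mathbb U^+$. Corollary 2 applies whenever the completion step is feasible.

#### 3.4.2. Nuclear Norm Minimization

Run the PSD version of [3] given in [1], with the constraint $\|\mathbf r^\#_{\mathbb U^+}-\check{\mathbf r}\|_2\le\epsilon_1$. By Remark 1 and the Cauchy–Schwarz inequality, Corollary 2 applies to any solution with $\epsilon_0=3\sqrt M\,\epsilon_1$.

For either method, the error of any output tends to zero with $\delta$ and the tolerance, for every configuration of $D<M$ sources.

## 4. WORKED EXAMPLES

**Two close sources.** Let $D=2<M$, $\sigma=0$ and $\Delta\le1/M$. Formula (5) gives, with absolute constants,

$$\sup_{\epsilon>0}\frac{E_n}\epsilon\asymp1+\frac{n^2}{M^3}\min\Big\{\frac nM,\frac1{M\Delta}\Big\}^2 .$$

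The second term is quartic in $n$ until $n$ reaches $1/\Delta$, and quadratic afterwards.

**The largest number of sources.** Let $D=M-1$ and $\sigma=0$, and put $y(z)=\prod_i(1-z/z_i)$. By (1) and (10), $S(0)/\epsilon$ is at most $\|y\|^2$ and tends to it as $\epsilon\to0$. Theorem 2(a) places $\sup_\epsilon E_M/\epsilon$ between $\|y\|^2$ and $3\|y\|^2$. As the sources merge, $\|y\|^2\to\binom{2D}D$. Thus any bound that is uniform over all directions must grow exponentially with $D$ in this regime.

**A coprime array.** The array simulated in [1] has $M=18$ and holes at lags $18,21,23,24$. Its 16-source experiment has $\Delta=0.8/15<1/M$, so it meets neither hypothesis of [1, Theorem 1]. Theorems 1 and 2 both apply. Theorem 2(a) determines $E_n$ at the four holes within factors $3,12,18,21$.

## 5. CONCLUSION

For fewer sources than contiguous lags, the loaded Capon spectrum determines the worst-case error of PSD extrapolation up to a factor depending only on the number of sources. No separation is required. The Levinson polynomial gives bounds whose gap is independent of that number, and for separation at least $(1+\eta)/M$ the order of the error is explicit. We have not found a closed form for individual lags that is accurate to an absolute constant for all scenes. The benefit of observed lags beyond the contiguous segment also remains to be quantified.

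## 6. REFERENCES

[1] H. Qiao and P. Pal, "Unified analysis of co-array interpolation for direction-of-arrival estimation," *Proc. IEEE ICASSP*, 2017.

[2] Y. I. Abramovich, N. K. Spencer and A. Y. Gorokhov, "Positive-definite Toeplitz completion in DOA estimation for nonuniform linear antenna arrays, Part II," *IEEE Trans. Signal Process.*, vol. 47, 1999.

[3] C. L. Liu, P. P. Vaidyanathan and P. Pal, "Coprime coarray interpolation for DOA estimation via nuclear norm minimization," *Proc. IEEE ISCAS*, 2016.

[4] E. J. Candès and C. Fernandez-Granda, "Super-resolution from noisy data," *J. Fourier Anal. Appl.*, vol. 19, 2013.

[5] V. I. Morgenshtern and E. J. Candès, "Super-resolution of positive sources: the discrete setup," *SIAM J. Imaging Sci.*, vol. 9, 2016.

[6] V. I. Morgenshtern, "Super-resolution of positive sources on an arbitrarily fine grid," arXiv:2005.06756.

[7] D. Batenkov, G. Goldman and Y. Yomdin, "Super-resolution of near-colliding point sources," arXiv:1904.09186.

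[8] R. Zhang, "Optimal extrapolation bounds for sparse Fourier sums," arXiv:2607.10501.

[9] J. Karlsson and T. T. Georgiou, "Uncertainty bounds for spectral estimation," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[10] R. Abbott, C. X. Davis, S. Fields, W. I. Jay, P. Oare and M. Saccardi, "Positivity, noise, and cones," arXiv:2611.23982.

[11] B. Simon, *Orthogonal Polynomials on the Unit Circle, Part 1*, AMS, 2005.

[12] Y. Wu and P. Yang, "Optimal estimation of Gaussian mixtures via denoised method of moments," *Ann. Statist.*, vol. 48, 2020.

[13] M. Kabanava, R. Kueng, H. Rauhut and U. Terstiege, "Stable low-rank matrix recovery via null space properties," *Inf. Inference*, vol. 5, 2016.

[14] J. Capon, "High-resolution frequency-wavenumber spectrum analysis," *Proc. IEEE*, vol. 57, 1969.

[15] C. Aubel and H. Bölcskei, "Vandermonde matrices with nodes in the unit disk and the large sieve," *Appl. Comput. Harmon. Anal.*, vol. 47, 2019; equation numbers refer to arXiv:1701.02538.
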